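\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite,url}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Short Proofs for Secure Semantic Communication\\
over a Degraded Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic source has a meaning and an observation, and each may need its
own level of fidelity and secrecy. In 2024, Kozlov, Mirmohseni and
Tafazolli stated a converse and an achievability theorem for sending such
a source over a degraded wiretap channel. In 2026 they found the exact
region. In this paper, we give a short, self-contained proof of that
region for finite alphabets and degraded channels. The encoder uses
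rejection sampling, and one application of Jensen's inequality bounds all
the leakages. The 2024 converse follows in full. The 2024 achievability
theorem is false as printed. We give binary counterexamples, and we prove
it after adding two correction terms, entropy caps, and the factorization
of the auxiliary variables that its coding scheme suggests.
\end{abstract}

\section{Introduction}
In semantic communication, the receiver is interested in the meaning of
the data as well as in the data itself. A standard model treats the two as
correlated components of a memoryless source \cite{liu2022}. When an
eavesdropper listens to the channel, a single code has to meet two
distortion constraints and three equivocation constraints, one for each
component and one for the pair.

In this paper, we revisit the two main results of Kozlov, Mirmohseni and
Tafazolli \cite{kmt2024} on this problem, for finite alphabets and a
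degraded wiretap channel. Theorem~\ref{th:converse} contains their
converse at full strength. Theorem~\ref{th:direct} is a matching
achievability result, for both of their encoder types and every key rate.
Their own achievability theorem cannot be proved as printed, because it
contradicts their converse (Section~\ref{sec:binary}).
Theorem~\ref{th:layers} is a corrected version, which we deduce from
Theorem~\ref{th:direct} without any further coding.

The wiretap channel is due to Wyner \cite{wyner1975} and was generalized
by Csisz\'ar and K\"orner \cite{csiszar1978}. Yamamoto
\cite{yamamoto1997} treated lossy transmission of a single source with a
secret key. For two components, the converse in \cite{kmt2024} uses the
Csisz\'ar sum identity. The direct part there uses four source layers,
four channel layers and three separate equivocation computations. A
revised layered bound for general channels appears in \cite{kmt2025}. The
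closest work is \cite{kmt2026}, which allows any number of components and
perception constraints, and whose bounds meet for less noisy channels. The
region in Theorems~\ref{th:converse} and \ref{th:direct} is a special case
of that result, and we do not claim it as new. The proof in
\cite{kmt2026} is the simplest earlier one that we know. Like
\cite{schieler2014,song2015}, it uses a likelihood encoder and passes to
an idealized distribution by soft covering. It then splits each leakage
into five terms, estimates them separately, and returns to the true
distribution by continuity of entropy. Its converse takes from
\cite{kmt2025} a single-letterization with auxiliary variables.

Our main simplification is to encode by rejection sampling. The
probability of selecting a word is then at most a constant times its
likelihood ratio, and this bound survives averaging over any part of the
source. Hence we can work with the true distribution throughout and bound
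each leakage in one step. Soft covering, the five-term decomposition and
continuity of entropy are not needed. The only limit theorem used is the
weak law of large numbers.

The tools themselves are known. Rejection sampling goes back to von
Neumann, and a variant is used to simulate channels in \cite{harsha2010}.
The Jensen step comes from channel resolvability \cite{hayashi2006}; we
adapt the form for a non-uniform index in \cite[App.~A]{hou2013}. Letting
the rest of the data act as randomization for each protected part is the
idea of secure multiplex coding; see \cite{hayashi2016}. The threshold
decoder is Shannon's \cite{shannon1957}. Our converse has the same outline
as that of \cite{kmt2026}, but avoids its auxiliary channel variables by
conditioning on the eavesdropper's output, as Wyner did \cite{wyner1975}.

\section{Problem statement}\label{sec:problem}
We use the model of \cite{kmt2024}. All alphabets are finite, logarithms
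are to base 2, and $[x]^+=\max\{x,0\}$. The source $V^k=(S^k,U^k)$ consists
of $k$ independent copies of $V=(S,U)$, where $S$ is the semantics and $U$
is the observation. A memoryless channel carries $X^n$ to Bob, who sees
$Y^n$, and to Eve, who sees $Z^n$. It is degraded:
$p_{Y,Z|X}=p_{Y|X}p_{Z|Y}$.\footnote{The last factor is misprinted as
$p_{Z|X}$ in \cite{kmt2024}. The proofs there use $X\to Y\to Z$; see also
\cite[Remark~3]{kmt2025}.} The transmitter and Bob share a key
$K\in\mathcal K$ that is independent of the source.

\begin{definition}
A $(k,n)$-code consists of a key distribution, a stochastic encoder and a
decoder. The encoder produces $X^n$ from $(U^k,K)$ in \emph{case 1}, and
from $(S^k,U^k,K)$ in \emph{case 2}. The decoder produces
$T^k=(\hat S^k,\hat U^k)$ from $(Y^n,K)$.
\end{definition}

The distortion measures $d_s,d_u$ take values in $[0,\infty)$ and are
averaged over the letters of a block. Throughout, $F$ stands for any of
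$S$, $U$, $V$, and $\Delta_F$ for $\Delta_s$, $\Delta_u$, $\Delta_{su}$,
respectively.

\begin{definition}\label{def:achievable}
A non-negative tuple $(R,R_k,D_s,D_u,\Delta_s,\Delta_u,\Delta_{su})$ is
achievable if, for every $\epsilon>0$, some code satisfies
\begin{align*}
&n/k\le R+\epsilon,\qquad \tfrac1k\log|\mathcal K|\le R_k+\epsilon,\\
&\EX d_s(S^k,\hat S^k)\le D_s+\epsilon,\quad
 \EX d_u(U^k,\hat U^k)\le D_u+\epsilon,\\
&\tfrac1k H(F^k|Z^n)\ge\Delta_F-\epsilon,\qquad F\in\{S,U,V\}.
\end{align*}
\end{definition}

\begin{definition}\label{def:test}
A test channel $p_{T|V}$, with $T=(\hat S,\hat U)$, is \emph{admissible}
if $\EX d_s(S,\hat S)\le D_s$, $\EX d_u(U,\hat U)\le D_u$ and, in case 1,
$p(t|s,u)$ does not depend on $s$.
\end{definition}

Let $R(D_s,D_u)$ be the infimum of $I(V;T)$ over admissible test channels.
This is the function in \cite[Lemma~2]{kmt2024} in case 2. In case 1 it is
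the function in \cite[Lemma~3]{kmt2024}, since then $I(V;T)=I(U;T)$. The
ordinary rate-distortion function $R_s(D_s)$ is the infimum of
$I(S;\hat S)$ subject to $\EX d_s(S,\hat S)\le D_s$, and $R_u(D_u)$ is
defined in the same way.

\section{Main Results}
All three theorems concern the model of Section~\ref{sec:problem}. For an
input distribution $p_X$, put
\begin{equation*}
\Gamma=R_k+R\,[I(X;Y)-I(X;Z)].
\end{equation*}

\begin{theorem}\label{th:converse}
(Converse). In either case of encoder input, if a tuple is achievable,
then there are an admissible $p_{T|V}$ and a $p_X$ such that, for all
$F\in\{S,U,V\}$,
\begin{align}
I(V;T)&\le R\,I(X;Y),\label{eq:rate}\\
\Delta_F&\le H(F)-[I(F;T)-\Gamma]^+.\label{eq:equiv}
\end{align}
In particular, for this $p_X$,
\begin{equation}\label{eq:six}
\begin{cases}
R_u(D_u),\ R_s(D_s),\ R(D_s,D_u)\le R\,I(X;Y),\\
\Delta_u\le\Gamma-R_u(D_u)+H(U),\\
\Delta_s\le\Gamma-R_s(D_s)+H(S),\\
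\Delta_{su}\le\Gamma-R(D_s,D_u)+H(S,U).
\end{cases}
\end{equation}
\end{theorem}

The six inequalities in (\ref{eq:six}) are \cite[Theorem~1]{kmt2024}. The
proof, in Appendix~\ref{app:converse}, shows that Bob learns at least
$I(F;T)$ bits per symbol about $F$, and at most $\Gamma$ bits more than
Eve does.

\begin{theorem}\label{th:direct}
(Achievability). In either case of encoder input, a non-negative tuple is
achievable if (\ref{eq:rate}) and (\ref{eq:equiv}) hold for some
admissible $p_{T|V}$ and some $p_X$.
\end{theorem}

\textbf{Achievability proof outline.} The encoder scans a list of
reconstruction words. It accepts a word $t^k$ with probability at most
$p(t^k|v^k)/(\lambda p(t^k))$, where $\lambda\approx2^{kRI(X;Y)}$. The
position $M$ of the first accepted word and the key together select a
random channel codeword, from which Bob recovers $M$. Given $F^k=f^k$, the
position holding $t^k$ is selected with probability at most
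$p(t^k|f^k)/(\lambda p(t^k))$. So $(M,K)$ retains about
$k[RI(X;Y)+R_k-I(F;T)]$ bits of randomness. These bits are subtracted from
the $kRI(X;Z)$ bits that Eve's channel can carry, which leaves a leakage
of $k[I(F;T)-\Gamma]^+$. Appendices~\ref{app:lemmas} and \ref{app:direct}
give the full proof.

We now turn to the layered bound. Let $A=(A_c,A_p)$, $B=(B_c,B_p)$, $Q_c$,
$Q_p$ and $W_c$ be auxiliary variables with distributions
\begin{align}
&p(s,u)\,p(a|s)\,p(b_c|s,u,a_c)\,p(b_p|s,u,a,b_c),\label{eq:fs}\\
&p(q_c)\,p(q_p|q_c)\,p(w_c|q_c)\,p(x|q_c,q_p,w_c)\,p(y,z|x).\label{eq:fc}
\end{align}
These reflect how the codewords are selected and generated in
\cite[App.~C]{kmt2024}. We abbreviate
\begin{align*}
\alpha&=I(S;A), & c_1&=I(Q_c;Y),\\
\beta_c&=I(U;B_c|S,A_c), & c_2&=I(Q_p;Y|Q_c),\\
\beta_p&=I(U;B_p|S,A,B_c), & c_3&=I(W_c;Y|Q_c),\\
\gamma&=I(S;B|A), & c_4&=I(X;Y|Q_c,Q_p,W_c),\\
\gamma_p&=I(S;B_p|A,B_c),
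\end{align*}
and $e_1=H(Z|Q_c)-H(Z|X)$, $e_2=H(Z|Q_c,W_c)-H(Z|X)$.

\begin{theorem}\label{th:layers}
(Corrected layered bound). Consider case 2 with $R_k=0$. A non-negative
tuple with $\Delta_F\le H(F)$ for all $F$ is achievable if, for some
distributions (\ref{eq:fs}), (\ref{eq:fc}) and functions
$\tilde S,\tilde U$,
\begin{equation}\label{eq:layers}
\begin{cases}
I(S;A_c)<Rc_1,\qquad \alpha<R(c_1+c_2),\\
\beta_c<Rc_3,\qquad \beta_c+\beta_p+\gamma<R(c_3+c_4),\\
D_s\ge\EX d_s(S,\tilde S(A)),\\
D_u\ge\EX d_u(U,\tilde U(A,B)),\\
\Delta_s\le H(S)-\alpha+R(c_2-e_1),\\
\Delta_u\le H(U)-\alpha-I(U;B_c|A_c)-\beta_p-\gamma_p\\
\qquad\quad+R(c_2+c_4-e_2),\\
\Delta_{su}\le H(S,U)-\alpha-\beta_c-\beta_p-\gamma\\
\qquad\quad+R(c_2+c_4-e_2).
\end{cases}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:layers}. The statement printed as
\cite[Theorem~2]{kmt2024} is obtained by deleting $\gamma$ and $\gamma_p$,
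the caps $\Delta_F\le H(F)$, and the requirements (\ref{eq:fs}),
(\ref{eq:fc}). Since $0\le\gamma_p\le\gamma$, the system (\ref{eq:layers})
is exactly the printed one when $I(S;B|A)=0$.

\section{Binary Case}\label{sec:binary}
This section shows that \cite[Theorem~2]{kmt2024} is false, and that
Theorem~\ref{th:layers} fails if the correction terms, the caps, or either
factorization is dropped.

\subsection{System model}
Let $S$ and $U$ be uniform bits, either equal or independent, with Hamming
distortion. The input $X=(X_1,X_2,X_3)$ consists of three bits. Bob sees
$Y=X$, and Eve sees a constant. We take case 2 and $R_k=0$.

\subsection{Rate-distortion-equivocation region}
\begin{proposition}\label{prop:binary}
In this model, a non-negative tuple is achievable if and only if
$R(D_s,D_u)\le3R$ and $\Delta_F\le H(F)$ for all $F$.
\end{proposition}

Necessity follows from Theorem~\ref{th:converse}. For sufficiency, apply
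Theorem~\ref{th:direct} with uniform $X$ and a test channel attaining
$R(D_s,D_u)$, so that $I(F;T)\le3R=\Gamma$.

\subsection{Counterexamples}
Let $X$ be uniform. Unless stated otherwise, $R=1/6$, all $\Delta_F$ are
zero, the source auxiliaries are constant, and
$(Q_c,Q_p,W_c)=(X_1,X_2,X_3)$. Then $(c_1,c_2,c_3,c_4)=(1,1,1,0)$ and
$e_1=e_2=0$. Each example below satisfies all the printed inequalities and
violates only the named requirement of Theorem~\ref{th:layers}. By
Proposition~\ref{prop:binary}, none is achievable.
\begin{enumerate}
\item \emph{Correction terms.} Take $S=U=B_p$ and $(D_s,D_u)=(1/2,0)$.
Then $\alpha=\beta_c=\beta_p=0$, but $R(D_s,D_u)=1>3R$. Here $\gamma=1$.
\item \emph{Caps.} Take $S=U$, $D_s=D_u=1/2$ and $\Delta_s=7/6$. This
value equals the printed bound and exceeds $H(S)$.
\item \emph{Factorization (\ref{eq:fs}).} Take $S,U$ independent, $A_p=U$
and $(D_s,D_u)=(1/2,0)$. Again $\alpha=\beta_c=\beta_p=0$, while
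$R(D_s,D_u)=1>3R$.
\item \emph{Factorization (\ref{eq:fc}).} Take $S,U$ independent, $A_p=S$,
$B_p=U$, $Q_p=W_c=(X_2,X_3)$, $R=3/5$ and $D_s=D_u=0$. Then
$\alpha=\beta_p=1$, $\beta_c=0$ and $(c_1,c_2,c_3,c_4)=(1,2,2,0)$. The
equivocation bounds are $6/5$, $1/5$ and $6/5$. However, $R(0,0)=2>3R$.
\end{enumerate}

The first example locates an error in \cite[App.~C]{kmt2024}. The covering
rates for $B_c$ and $B_p$ are conditioned on $S$, although their codewords
are generated without knowledge of $S^k$. This conditioning is absent from
the rate constraints of the later bound in \cite{kmt2025}.

\section{Conclusion}
For finite alphabets and a degraded wiretap channel, rejection sampling
followed by a single random channel code attains the whole
rate-distortion-equivocation region. Together with a chain-rule converse,
this gives a short proof of the outer bound of \cite{kmt2024} and of a
corrected form of its inner bound.

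\appendices

\section{Proof of Theorem \ref{th:converse}}\label{app:converse}
Take a code as in Definition~\ref{def:achievable}. Let the distribution of
$(V,T)$ be the average of those of $(V_j,T_j)$, $j\le k$. Let that of
$(X,Y,Z)$ be the average of those of $(X_j,Y_j,Z_j)$, $j\le n$. The
distortions of $(V,T)$ are those of the code. In case 1, $S_j$ is
independent of $T_j$ given $U_j$, and $p(s|u)$ is the same for every $j$,
so $S\to U\to T$.

By subadditivity and concavity of conditional entropy,
$H(F^k|T^k)\le kH(F|T)$ and $H(Y^n|Z^n)\le nH(Y|Z)$. By memorylessness,
$H(F^k)=kH(F)$ and $H(Y^n|X^n,Z^n)=nH(Y|X,Z)$. With data processing, these
give
\begin{align*}
kI(F;T)&\le I(F^k;T^k)\le I(F^k;Y^n,K),\\
I(V^k,K;Y^n|Z^n)&\le I(X^n;Y^n|Z^n)\le nI(X;Y|Z).
\end{align*}
The second line also holds with $Z^n$ and $Z$ deleted. As $K$ is
independent of $V^k$,
\begin{equation}\label{eq:c1}
kI(V;T)\le I(V^k;Y^n|K)\le nI(X;Y).
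\end{equation}
By the chain rule,
\begin{align}
kI(F;T)&\le I(F^k;Z^n,Y^n,K)\nonumber\\
&\le I(F^k;Z^n)+nI(X;Y|Z)+\log|\mathcal K|.\label{eq:c2}
\end{align}
Here $0\le I(F^k;Z^n)\le k(H(F)-\Delta_F+\epsilon)$, and
$I(X;Y|Z)=I(X;Y)-I(X;Z)$ because the channel is degraded.

Divide by $k$, and let $\epsilon\to0$ along a sequence on which
$(p_{T|V},p_X)$ converges. By continuity, the limiting test channel is
admissible, and (\ref{eq:c1}), (\ref{eq:c2}) give (\ref{eq:rate}),
(\ref{eq:equiv}). Finally, (\ref{eq:six}) follows from
$R_s(D_s)\le I(S;T)$, $R_u(D_u)\le I(U;T)$, $R(D_s,D_u)\le I(V;T)$ and
$I(F;T)\le I(V;T)$.

\section{Proofs of Lemma \ref{lem:source} and Lemma \ref{lem:leak}}
\label{app:lemmas}
Fix an admissible $p_{T|V}$ and a $p_X$, and discard letters of
probability zero. We write $p$ for the resulting single-letter
distributions and their products, and $P$ for distributions induced by a
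code. The information density is
\begin{equation*}
\imath(f^k;t^k)=\log\frac{p(t^k|f^k)}{p(t^k)},
\end{equation*}
and $\imath(x^n;y^n)$, $\imath(x^n;z^n)$ are defined likewise.

\begin{lemma}\label{lem:source}
Let $r\ge I(V;T)$, $\delta>0$, $\lambda=2^{k(r+\delta)}$ and
$N=\lceil k\lambda\rceil$. There are words $t^k(1),\dots,t^k(N)$ and a
stochastic map from $V^k$ (from $U^k$ in case 1) to an index
$M\in\{0,\dots,N\}$ for which the following event $\G$ has probability
tending to 1 as $k\to\infty$: $M\neq0$, the distortions between $V^k$ and
$t^k(M)$ are at most $D_s+\delta$ and $D_u+\delta$, and
\begin{equation}\label{eq:flat}
P(M|F^k)\le2^{k(I(F;T)-r)},\qquad F\in\{S,U,V\}.
\end{equation}
\end{lemma}

\textbf{Proof.} Given a list of words and the input $v^k$, examine the
words in order, and accept $t^k$ with probability
$\min\{1,2^{\imath(v^k;t^k)}/\lambda\}$. Let $M$ be the first accepted
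position, or $0$ if there is none. In case 1 this rule depends only on
$u^k$. For every list and every $m\ne0$,
\begin{equation}\label{eq:avg}
P(m|f^k)\le\sum_{v^k}p(v^k|f^k)\frac{p(t^k(m)|v^k)}{\lambda\,p(t^k(m))}
=\frac{2^{\imath(f^k;t^k(m))}}{\lambda}.
\end{equation}

Let $\mathcal A$ be the set of pairs $(v^k,t^k)$ that meet the two
distortion bounds and satisfy $\imath(f^k;t^k)\le k(I(F;T)+\delta)$ for
all three $F$. By (\ref{eq:avg}), $\G$ occurs whenever the accepted word
forms a pair in $\mathcal A$ with $V^k$. By the weak law of large numbers,
$p(\mathcal A)\to1$.

Now draw the words independently from $p(t^k)$, and fix $v^k$. The trials
are independent, and each accepts with probability at most $1/\lambda$.
Since $2^{\imath(v^k;t^k)}\le\lambda$ on $\mathcal A$, each accepts a word
forming a pair in $\mathcal A$ with probability exactly
$p(\mathcal A|v^k)/\lambda$. Averaging over $v^k$, we get
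\begin{equation*}
\Pr(\G)\ge\sum_{m=1}^N\Big(1-\frac1\lambda\Big)^{m-1}
\frac{p(\mathcal A)}{\lambda}\ge(1-e^{-k})\,p(\mathcal A).
\end{equation*}
Some fixed list does at least as well as this average.

\begin{lemma}\label{lem:leak}
Let $L$ be an index with finitely many values, jointly distributed with
$F^k$. Let $\C=\{x^n(l)\}$ be a codebook with i.i.d.\ $p_X$ entries,
independent of $(F^k,L)$, and send $X^n=x^n(L)$. Write $I_\C$ for mutual
information when the codebook is fixed. For every $b\ge0$,
\begin{multline*}
\EX\,[I_\C(F^k;Z^n)-b]^+\\
\le2+\EX\,[\imath(X^n;Z^n)+\log P(L|F^k)-b]^+.
\end{multline*}
\end{lemma}

\textbf{Proof.} Put
\begin{equation*}
\xi=\frac{P(Z^n|F^k,\C)}{p(Z^n)}
=\sum_lP(l|F^k)\,2^{\imath(x^n(l);Z^n)}.
\end{equation*}
Then $I_\C(F^k;Z^n)\le\EX[\log\xi\,|\,\C]$, since the difference is the
divergence of $P(z^n|\C)$ from $p(z^n)$. The quantity $\log(1+2^{-b}\xi)$
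is non-negative and at least $\log\xi-b$, so
\begin{equation*}
\EX\,[I_\C(F^k;Z^n)-b]^+\le\EX\log(1+2^{-b}\xi).
\end{equation*}
Given $(F^k,L,X^n,Z^n)$, every unsent codeword still has distribution
$p(x^n)$, so its factor $2^{\imath(x^n(l);Z^n)}$ has mean 1. By Jensen's
inequality and $2^{-b}\le1$, the right side is at most
\begin{equation*}
\EX\log\big(2+2^{-b}P(L|F^k)\,2^{\imath(X^n;Z^n)}\big).
\end{equation*}
The lemma follows from $\log(2+2^x)\le2+[x]^+$.

\section{Proof of Theorem \ref{th:direct}}\label{app:direct}
Write $I_Y=I(X;Y)$ and $I_Z=I(X;Z)\le I_Y$. If $I_Y=0$, then $T$ is
independent of $V$ by (\ref{eq:rate}). The best constant reconstructions
then meet both distortion constraints, and a constant input leaks nothing.
So assume $I_Y>0$, and fix $\delta>0$.

\textbf{Codebooks and encoding.} Apply Lemma~\ref{lem:source} with
$r=RI_Y$. Let $K$ be uniform on $\lceil2^{kR_k}\rceil$ values, and let
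\begin{equation*}
n=\lceil k(R+2\delta/I_Y)\rceil .
\end{equation*}
Draw a codebook $\C$ as in Lemma~\ref{lem:leak} for the index $L=(M,K)$,
and send $x^n(M,K)$. Averaged over $\C$, the triples $(X_j,Y_j,Z_j)$ are
i.i.d.

\textbf{Decoding.} Bob takes the first $\hat M\in\{1,\dots,N\}$ with
\begin{equation*}
\imath(x^n(\hat M,K);Y^n)\ge\log(kN),
\end{equation*}
or $\hat M=1$ if there is none, and outputs $t^k(\hat M)$. An unsent
codeword is independent of $Y^n$, so by Markov's inequality it passes this
test with probability at most $1/(kN)$. For the sent codeword, the
information density has mean $nI_Y\ge k(r+2\delta)$ and variance $O(k)$,
while $\log(kN)=k(r+\delta)+O(\log k)$. Hence
$P_e(\C)=\Pr(M\ne0,\hat M\ne M\,|\,\C)$ has mean $o(1)$.

\textbf{Equivocation analysis.} For each $F$, let
\begin{align}
b_F&=[k(I(F;T)-RI_Y-R_k)+nI_Z]^+\nonumber\\
&\le k[I(F;T)-\Gamma]^++2k\delta+I_Z.\label{eq:b}
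\end{align}
We have $P(L|F^k)=P(M|F^k)/|\mathcal K|$. Thus $\log P(L|F^k)-b_F$ is at
most $-nI_Z$ on $\G$ by (\ref{eq:flat}), and it is never positive.
Lemma~\ref{lem:leak} gives
\begin{multline*}
\EX\,[I_\C(F^k;Z^n)-b_F]^+\\
\le2+\EX|\imath(X^n;Z^n)-nI_Z|+nI_Z\Pr(\G^c).
\end{multline*}
This is $o(k)$, because $\imath(X^n;Z^n)$ has mean $nI_Z$ and variance
$O(k)$.

\textbf{Choice of a code.} We have shown that
\begin{equation*}
P_e(\C)+\frac1k\sum_F\,[I_\C(F^k;Z^n)-b_F]^+
\end{equation*}
has mean $o(1)$. Fix a codebook for which it is at most its mean. Its
distortions are at most $D_s+\delta+o(1)$ and $D_u+\delta+o(1)$, since
$d_s,d_u$ are bounded and $\Pr(\G^c)+P_e(\C)\to0$. By (\ref{eq:b}) and
(\ref{eq:equiv}),
\begin{equation*}
\tfrac1kH(F^k|Z^n)\ge\Delta_F-2\delta-o(1)
\end{equation*}
for all $F$. Taking $\delta$ small and then $k$ large satisfies
Definition~\ref{def:achievable}.

\section{Proof of Theorem \ref{th:layers}}\label{app:layers}
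We check the hypotheses of Theorem~\ref{th:direct} for
$T=(\tilde S(A),\tilde U(A,B))$. This test channel is admissible, and
$I(F;T)\le I(F;A,B)$.

\textbf{Source terms.} By (\ref{eq:fs}), we have $U\to S\to A$ and
$(U,B_c)\to(S,A_c)\to A_p$. These chains give $I(V;A)=\alpha$ and
$I(U;B_c|S,A)=\beta_c$. They also give $I(U;A_c)\le I(S;A_c)$ and
\begin{equation*}
I(U;A_p|A_c,B_c)\le I(U,B_c;A_p|A_c)\le I(S;A_p|A_c).
\end{equation*}
Therefore, by the chain rule,
\begin{align}
I(S;A,B)&=\alpha+\gamma,\label{eq:sS}\\
I(U;A,B)&\le\alpha+I(U;B_c|A_c)+\beta_p+\gamma_p,\label{eq:sU}\\
I(V;A,B)&=\alpha+\gamma+\beta_c+\beta_p.\label{eq:sV}
\end{align}
For (\ref{eq:sU}), expand in the order $A_c,B_c,A_p,B_p$, and bound the
last term by $I(V;B_p|A,B_c)=\beta_p+\gamma_p$.

\textbf{Channel terms.} By (\ref{eq:fc}), $Q_p$ and $W_c$ are independent
given $Q_c$, so $c_2\le I(Q_p;Y|Q_c,W_c)$. Adding $c_4$, $c_3$ and $c_1$
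in turn, we get
\begin{align}
c_2+c_4&\le I(X;Y|Q_c,W_c),\nonumber\\
c_2+c_3+c_4&\le I(X;Y|Q_c),\nonumber\\
c_1+c_2+c_3+c_4&\le I(X;Y).\label{eq:total}
\end{align}
If $W\to X\to Y\to Z$, then $I(W;Y)\ge I(W;Z)$, and so
\begin{equation*}
I(X;Y|W)-I(X;Z|W)\le I(X;Y)-I(X;Z).
\end{equation*}
As $e_1=I(X;Z|Q_c)$ and $e_2=I(X;Z|Q_c,W_c)$, it follows that
\begin{align}
R(c_2+c_4-e_2)&\le\Gamma,\label{eq:g2}\\
R(c_2+c_3+c_4-e_1)&\le\Gamma.\label{eq:g1}
\end{align}

\textbf{Summary of conditions.} Add the second and fourth inequalities of
(\ref{eq:layers}). With (\ref{eq:sV}) and (\ref{eq:total}), this gives
(\ref{eq:rate}). Next, (\ref{eq:sU}), (\ref{eq:sV}) and (\ref{eq:g2}) give
$\Delta_F\le H(F)-I(F;T)+\Gamma$ for $F=U$ and $F=V$. For $F=S$, we use
$\gamma\le R(c_3+c_4)$, then (\ref{eq:sS}) and (\ref{eq:g1}):
\begin{align*}
\Delta_s&\le H(S)-(\alpha+\gamma)+R(c_2+c_3+c_4-e_1)\\
&\le H(S)-I(S;T)+\Gamma.
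\end{align*}
Together with $\Delta_F\le H(F)$, these are (\ref{eq:equiv}), and
Theorem~\ref{th:direct} applies.

\end{document}
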